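# A Simple Proof of the Mean Squared Error Expansion for Kernel Regression with Complex Survey Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clair (2016) gave the pointwise mean squared error (MSE) of the probability weighted local constant estimator with continuous and discrete regressors. This paper gives a simpler proof. When the estimator is centred at its smoothed target, the terms of its linear part are orthogonal, and the survey correction factor follows in one line. The remaining constants come from a single kernel integral. The expansion is proved for the linearized, the exact and the conditional MSE. It is established at interior points of a smooth i.i.d. population model, for sampling plans that do not depend on the data, with inclusion probabilities bounded away from zero and inclusion covariances of order $1/N$. I correct two misprints in the original statement and show that its remainder must be modified for very small bandwidths. Asymptotic normality follows under uniform integrability of the squared errors. The linearized MSE is also derived for endogenous sampling, and for clustered regressors with uncorrelated errors.

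**Keywords:** Nonparametric regression, complex surveys, combined inference.

## 1 Introduction

Much of the data used in applied economics comes from surveys that select some people more often than others. The usual response is to weight each respondent by the inverse of the probability of selection (Horvitz & Thompson 1952). A weighted regression estimate is then random for two reasons: the population was generated by a model, and the sample was drawn from that population. Combined inference accounts for both sources of variation (Pfeffermann 1993).

Breidt and Opsomer (2000) used weighted local polynomials to estimate population totals. Harms and Duchesne (2010) studied the regression estimate itself, with one continuous regressor, and found that sampling multiplies the familiar variance by a correction factor. Sánchez-Borrego et al. (2014) introduced a weighted local constant estimator for mixed data. Clair (2016, 2019) obtained its MSE under combined inference, extending the i.i.d. theory in Li and Racine (2007). His Theorem 4.1 is the subject of this paper.[^1]

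Clair's proof treats the two sources of variation in turn. It splits the numerator of the estimator into two parts and imports a design-based linearization from Harms and Duchesne. It then writes the design variance as a double sum over joint inclusion probabilities, applies the law of total variance, and evaluates a kernel integral for each resulting piece. The random denominator is replaced by its limit, so the quantity calculated is the MSE of a linear approximation.

I linearize once, about the combined means of the numerator and denominator. The resulting summands are independent with mean zero before the sample is drawn, so all cross products vanish whatever the joint inclusion probabilities may be. No variance decomposition or imported approximation is needed. This observation and one Taylor expansion, Steps 1 and 2 of Appendix A.1, replace the whole of the earlier calculation. Steps 3 and 4 supply what that calculation leaves open: the passage from the linear approximation to the estimator itself.

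The ingredients have precedents. The disappearance of joint inclusion probabilities under uncorrelated residuals underlies the anticipated variance of Godambe and Joshi (1965) and Isaki and Fuller (1982). Controlling a ratio through the fact that it is a weighted average is the method of Doukhan and Lang (2009); Agapiou et al. (2017) use the same idea for importance sampling. Conditioning on the sample labels to obtain a central limit theorem appears in Rubin-Bleuer and Schiopu Kratina (2005). The contribution here is to combine these devices into a short and complete proof.

Section 2 describes the sampling plan. Section 3 defines the estimator, states the results and compares them with the original statements. Section 4 concludes, and the proofs are in Appendix A.

[^1]: Theorem and equation numbers attributed to Clair refer to the 2016 paper. I have not compared it with the 2019 text, and my description of the argument of Harms and Duchesne follows Clair's account.

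## 2 Sampling methods

A sample $S$ is drawn from the population $U=\{1,\dots,N\}$. Given the population values, unit $i$ is selected with probability $\pi_i$, and two distinct units $i,j$ are selected together with probability $\pi_{ij}$. Write $w_i=1/\pi_i$ and $W_i=w_i\mathbf 1(i\in S)$. If $E_P$ denotes expectation over the sample, then

$$E_PW_i=1,\qquad E_PW_i^2=w_i,\qquad E_PW_iW_j=\frac{\pi_{ij}}{\pi_i\pi_j}\quad(i\ne j). \tag{2.1}$$

The symbol $E$ without a subscript denotes expectation over both the population and the sample.

**Assumption 2.1 (Sample design).** *There are constants $\epsilon>0$ and $C_0<\infty$ such that $\pi_i\ge\epsilon$ and $|\pi_{ij}-\pi_i\pi_j|\le C_0/N$ for all $N$ and all $i\neq j$.*

These bounds are taken from Clair's Assumption 4.4, whose "$\le\infty$" is read as "$<\infty$", as in Breidt and Opsomer (2000). Expanding the variance shows that, for coefficients $c_i$ determined before the sample is drawn,

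$$\operatorname{var}_P\Big(N^{-1}\sum_{i\in S}c_i\Big)\le\frac{1+C_0}{N}\max_i c_i^2. \tag{2.2}$$

Let $n=\sum_i\pi_i$ be the expected sample size, $Q=n/N$, and $\Delta=nN^{-2}\sum_i(w_i-1)$. Clair's correction factor is $\Delta+Q$, a population version of the weighting effect of Kish (1965). It satisfies

$$\frac{\Delta+Q}{n}=\frac1{N^2}\sum_{i=1}^Nw_i\in\Big[\frac1N,\frac1{\epsilon N}\Big]. \tag{2.3}$$

Call the plan *fixed* if $S$ is independent of the population values. A fixed plan may involve strata, several stages, unequal probabilities and a random sample size. Clair's derivation likewise treats $\pi_i$ and $\pi_{ij}$ as constants, in his (A.9)–(A.10). Section 3.3 shows that his formula can fail when they depend on the data, and gives the general linearized formula.

## 3 Modified Nonparametric Regression Estimator

### 3.1 Weighted Local Constant Estimator

Unit $i$ has an outcome $y_i$ and regressors $x_i=(x_i^c,x_i^d)\in\mathbb R^q\times\mathcal D$, where $q\geq1$ and $\mathcal D$ is a product of $r$ finite sets. The model is

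$$y_i=g(x_i)+u_i,\qquad E(u_i\mid x_i)=0,\qquad E(u_i^2\mid x_i)=\sigma^2(x_i).$$

Let $f$ be the density of $x_i$ and let $X=(x_1,\dots,x_N)$. Fix a point $x=(x^c,x^d)$ and define, with $0^0=1$,

$$K(z)=\prod_{s=1}^q\frac1{h_s}k\Big(\frac{z_s^c-x_s^c}{h_s}\Big)\prod_{s=1}^r\lambda_s^{\mathbf 1(z_s^d\ne x_s^d)},\qquad K_i=K(x_i).$$

The estimator is

$$\hat g(x)=\frac{\sum_iW_iK_iy_i}{\sum_iW_iK_i},$$

with $\hat g(x)=0$ if the denominator vanishes. Three abbreviations are used throughout:

$$H=h_1\cdots h_q,\qquad a=\sum_{s=1}^qh_s^2+\sum_{s=1}^r\lambda_s,\qquad t=\frac1{NH}.$$

**Assumption 3.1 (Population).** *The pairs $(x_i,y_i)$ are i.i.d., with a law that does not depend on $N$. The functions $f$, $g$ and $\sigma^2$ are bounded. For each value of the discrete argument, they are twice differentiable in the continuous argument at $x^c$. Also, $f(x)>0$.*

**Assumption 3.2 (Kernel function).** *The kernel $k$ is a bounded symmetric density with $\kappa_2=\int v^2k(v)\,dv<\infty$. Write $\kappa=\int k^2(v)\,dv$.*

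**Assumption 3.3 (Bandwidths).** *The bandwidths $h_s>0$ and $\lambda_s\in[0,1]$ are nonrandom, and $a\to0$ and $t\to0$ as $N\to\infty$.*

In the i.i.d. model, these conditions follow from Clair's Assumptions 4.1–4.3 at any interior point where $f$ is positive.

### 3.2 Asymptotic Properties

Define the smoothed target $\theta$ and its bias $\beta$ by

$$\mu=EK_1,\qquad\theta=E(y_1K_1)/\mu,\qquad\beta=\theta-g(x).$$

The variables $\zeta_i=(y_i-\theta)K_i/\mu$ are i.i.d. with mean exactly zero. Put

$$L=\frac1N\sum_iW_i\zeta_i,\qquad\delta=1-\frac1{N\mu}\sum_iW_iK_i.$$

By the definition of $\hat g(x)$,

$$(\hat g(x)-\theta)(1-\delta)=L, \tag{3.1}$$

including when the denominator vanishes. Thus $\beta+L$ is the first order approximation to $\hat g(x)-g(x)$.

Let $\mathcal N_s$ be the set of $z^d\in\mathcal D$ that differ from $x^d$ in coordinate $s$ only. With subscripts on $f$ and $g$ denoting partial derivatives, the leading bias and variance are

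$$b=\frac{\kappa_2}{2}\sum_{s=1}^qh_s^2\Big[g_{ss}(x)+\frac{2g_s(x)f_s(x)}{f(x)}\Big]+\sum_{s=1}^r\lambda_s\sum_{z^d\in\mathcal N_s}[g(x^c,z^d)-g(x)]\frac{f(x^c,z^d)}{f(x)},$$

$$V=(\Delta+Q)\frac{\kappa^q\sigma^2(x)}{nHf(x)}.$$

Clair calculates a linearized MSE, but describes it as the conditional MSE of the estimator. The following theorem covers both readings, as well as the unconditional MSE.

**Theorem 3.1.** *If Assumptions 2.1 and 3.1–3.3 hold and the plan is fixed, then*

*(i)* $\;E(\beta+L)^2=b^2+V+o(a^2)+O(at)$;

*(ii)* $\;E[\hat g(x)-g(x)]^2=b^2+V+o(a^2)+O(at+t^2+N^{-1})$;

*(iii)* $\;E\{[\hat g(x)-g(x)]^2\mid X\}=b^2+V+o(a^2)+O_p(at+a^{3/2}t^{1/2}+t^{3/2}+N^{-1})$.

*In each case the total remainder is $o_p(a^2+t)$.*

The leading terms agree with Clair's (4.12) and (4.13). His final display (4.14) contains two misprints relative to those equations: it drops the factor $f(x)$ multiplying $g_{ss}(x)$, and it has $N$ in place of $n$ in the variance.

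That display also gives the remainder as $o_p(at+a^2)$. Theorem 3.1 yields this remainder

- in (i), whenever $t=o(a)$;
- in (ii), whenever $t^2+N^{-1}=o(a^2)$;
- in (iii), whenever $t^{3/2}+N^{-1}=o(a^2)$.

All three conditions hold when $t=O(a^2)$, which includes the optimal rates $h_s\asymp N^{-1/(q+4)}$ and $\lambda_s=O(N^{-2/(q+4)})$. Without some restriction, the printed remainder is false.

**Example 3.1 (The remainder).** Take a census, with $q=1$, $r=0$, a Gaussian kernel, $x_i$ uniform on $[-1,1]$, $x=0$ and $g(z)=z^2$. Compare the models $\sigma^2(z)=1$ and $\sigma^2(z)=1+z^2$, which have the same $b$ and $V$. By Chebyshev's inequality, their conditional MSEs differ by

$$\frac{\sum_iK_i^2x_i^2}{(\sum_iK_i)^2}=\frac{2h}{N}\Big(\int v^2k^2(v)\,dv+o_p(1)\Big).$$

Their unconditional MSEs therefore differ by at least a positive multiple of $h/N=at$. So do their linearized MSEs, whose difference is $E(K_1^2x_1^2)/(N\mu^2)$. If $h=N^{-1/2}$, then $a^2=o(at)$. Under each reading, the remainder $o_p(at+a^2)$ thus fails for at least one of the two models.

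The term $N^{-1}$ in (ii) and (iii) is also needed. Replace the census, with probability $1/N$, by one unit chosen at random. Assumption 2.1 still holds and $V$ changes by $o(1/N)$, but both MSEs change by an amount of order $1/N$. For $h=N^{-0.3}$, this exceeds every other remainder term.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, suppose that $\sup_zE[u_1^2\mathbf 1(|u_1|>c)\mid x_1=z]\to0$ as $c\to\infty$. Then*

$$\sqrt{\frac{nH}{\Delta+Q}}\,\big(\hat g(x)-g(x)-\beta\big)\xrightarrow{d}N\Big(0,\frac{\kappa^q\sigma^2(x)}{f(x)}\Big).$$

*If $NHa^2$ is bounded, $\beta$ may be replaced by $b$.*

This is Clair's Theorem 4.2 with the centring and normalization corrected. His proof uses moments of order greater than two and $NHa^2\to0$, although neither is listed in his statement. Theorem 3.2 rests on the randomness of the population. For a given finite population, first and second order inclusion probabilities do not determine asymptotic normality (Chen 2026).

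### 3.3 Endogenous sampling

When the weights depend on the data, their population average need not describe the units near $x$. Einbeck and Augustin (2009) study local polynomial estimators whose weights vary with the regressor.

**Example 3.2.** In the first model of Example 3.1, use a smooth kernel with compact support. Select units independently, with $\pi_i=1$ if $|x_i|\le1/2$ and $\pi_i=1/3$ otherwise. For small $h$, the estimator equals the census estimator. Yet $N^{-1}\sum_iw_i\to2$, so $V$ is asymptotically twice the correct variance term.

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold. Allow the plan to depend on the population values, with Assumption 2.1 holding almost surely. Then $\hat g(x)-\theta=L(1+o_p(1))$ and*

$$E(\beta+L)^2=b^2+\frac1{N^2}\sum_iE(w_i\zeta_i^2)+o(a^2)+O(N^{-1}).$$

*If the $\pi_i$ and $\pi_{ij}$ are nonrandom, the expansion in Theorem 3.1(i) holds unchanged.*

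### 3.4 Dependent data

Suppose now that the population consists of independent clusters, with units numbered consecutively within each cluster.

**Theorem 3.4.** *In the conditions of Theorem 3.1, keep the common law of the pairs $(x_i,y_i)$ but replace their independence by the following.*

*(a) There is a summable sequence $\rho(m)$, not depending on $N$, such that $|\operatorname{cov}(\phi(x_i),\phi(x_j))|\le\rho(|i-j|)\operatorname{var}\phi(x_1)$ for $i\ne j$ and every square integrable $\phi$.*

*(b) $E(u_i\mid X)=0$ and $E(u_iu_j\mid X)=0$ for $i\ne j$.*

*Then $\hat g(x)-\theta=L(1+o_p(1))$, and the expansion in Theorem 3.1(i) holds unchanged.*

Condition (a) follows from Clair's $\rho$-mixing assumption. Condition (b) makes explicit the step in the proof of his Theorem 4.3 where the error part of the variance is taken to be the same as in the i.i.d. case.

## 4 Conclusion

Under a fixed plan, the survey correction in the MSE of the weighted local constant estimator comes from the identity $EW_i^2=w_i$. Centring at the smoothed target removes every other feature of the design from the linear term. The bound on joint inclusion probabilities is needed only to control the denominator and the sum of squared weights. For endogenous plans and clustered populations, the same calculation gives the linearized MSE. I make no claim about the exact MSE in those two settings.

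## A Proofs

Take $N$ large enough that $N^{-1}\le t\le1$. The letter $C$ denotes constants that do not depend on $N$ or $S$. Integrals over $\mathbb R^q\times\mathcal D$ include summation over $\mathcal D$.

### A.1 Proof of Theorem 3.1

**Step 1: one kernel integral.** Let $\psi$ be bounded and have the differentiability required in Assumption 3.1. Then

$$\int\psi K=\psi(x)+\frac{\kappa_2}2\sum_sh_s^2\psi_{ss}(x)+\sum_s\lambda_s\sum_{z^d\in\mathcal N_s}\psi(x^c,z^d)+o(a). \tag{A.1}$$

To see this, fix $z^d$ and write $\psi(x^c+\xi,z^d)$ as its quadratic Taylor polynomial plus $|\xi|^2\omega(\xi)$. The function $\omega$ is bounded and tends to zero at the origin. Substitute $\xi_s=h_sv_s$ and integrate against $\prod_sk(v_s)$. Symmetry removes the linear and mixed terms, and the remainder is $o(a)$ by dominated convergence. The discrete kernel equals $1$ at $x^d$, equals $\lambda_s$ on $\mathcal N_s$, and is $O(a^2)$ elsewhere. Summing over $z^d$ gives (A.1).

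Taking $\psi=f$ and then $\psi=(g-g(x))f$ gives

$$\mu=f(x)+O(a),\qquad\beta=b+o(a)=O(a). \tag{A.2}$$

Next, $HK^2/\kappa^q$ is a kernel of the same form as $K$, with $k^2/\kappa$ and $\lambda_s^2$ in place of $k$ and $\lambda_s$. So (A.1) also gives $H\int\psi K^2=\kappa^q\psi(x)+O(a)$. Apply this to $f$, $\sigma^2f$ and $(g-g(x))^2f$, and note that $(g-\theta)^2=(g-g(x))^2+O(a)$ uniformly. With $\gamma_i=E(\zeta_i\mid x_i)=(g(x_i)-\theta)K_i/\mu$, we obtain

$$H\,E\gamma_1^2=O(a),\qquad H\,E\zeta_1^2=\frac{\kappa^q\sigma^2(x)}{f(x)}+O(a). \tag{A.3}$$

**Step 2: part (i).** The $\zeta_i$ are independent, centred, and independent of $S$. Hence $EL=0$ and, by (2.1) and (2.3),

$$E(\beta+L)^2=\beta^2+\frac1{N^2}\sum_{i,j}E(W_iW_j)E(\zeta_i\zeta_j)=\beta^2+\frac{\Delta+Q}{n}E\zeta_1^2. \tag{A.4}$$

Substituting (A.2) and (A.3) proves (i).

**Step 3: part (ii).** Put $\tau=t^2+N^{-1}$. We first show that

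$$E\delta^2=O(t),\qquad EL^2\delta^2=O(t^2),\qquad E\delta^4=O(\tau),\qquad EL^2\delta=O(\tau). \tag{A.5}$$

Write $\delta=\delta_0+\delta_1$, where

$$\delta_0=1-N^{-1}\sum_iW_i,\qquad \delta_1=\sum_id_i,\qquad d_i=W_i(1-K_i/\mu)/N.$$

The variable $\delta_0$ is a bounded function of $S$, and $E\delta_0^2=O(1/N)$ by (2.2). Given $S$, the pairs $(W_i\zeta_i/N,\,d_i)$ are independent and centred, with

$$E(L^2\mid S)\le Ct,\qquad E(\delta_1^2\mid S)\le Ct,\qquad|d_i|\le Ct.$$

On expanding a product of these sums, every term in which some index occurs only once has mean zero. Therefore

$$|E(L^2\delta_1\mid S)|\le Ct\,E(L^2\mid S)\le Ct^2,$$

$$E(L^2\delta_1^2\mid S)\le\big[Ct^2+3E(\delta_1^2\mid S)\big]E(L^2\mid S)\le Ct^2,$$

and likewise $E(\delta_1^4\mid S)\le Ct^2$. Adding the contribution of $\delta_0$ gives (A.5); for the last bound, use $tE|\delta_0|\le CtN^{-1/2}\le C\tau$.

Now let $e=\hat g(x)-\theta$. Either $e=-\theta$, or $e$ is an average of the $y_i-\theta$ with nonnegative weights determined by $(X,S)$. Jensen's inequality gives $E(e^2\mid X,S)\le C$. By (3.1), the linearization error $R=e-L$ satisfies

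$$R=e\delta=L\delta+R\delta=L\delta+e\delta^2.$$

Since $\delta$ is a function of $(X,S)$, the last expression and (A.5) yield

$$E|R|\le(EL^2\,E\delta^2)^{1/2}+CE\delta^2=O(t),\qquad ER^2\le2EL^2\delta^2+CE\delta^4=O(\tau). \tag{A.6}$$

Finally, $LR=L^2\delta+L\delta R$, so

$$[\hat g(x)-g(x)]^2=(\beta+L)^2+2L^2\delta+\big[2\beta R+2L\delta R+R^2\big]. \tag{A.7}$$

By (A.5), (A.6) and the Cauchy–Schwarz inequality, the last bracket has absolute mean $O(at+\tau)$. Taking expectations proves (ii).

**Step 4: part (iii).** We have $E|L^2\delta|\le(EL^2\,EL^2\delta^2)^{1/2}=O(t^{3/2})$. By (A.7) and Markov's inequality, it is therefore enough to expand $E[(\beta+L)^2\mid X]$. With $G=E(L\mid X,S)=N^{-1}\sum_iW_i\gamma_i$,

$$E[(\beta+L)^2\mid X]=E[(\beta+G)^2\mid X]+\frac1{N^2\mu^2}\sum_iw_i\sigma^2(x_i)K_i^2.$$

As in (A.4), $EG^2=O(at)$, so the first term is $\beta^2+O_p(a^{3/2}t^{1/2}+at)$. The second term has mean $V+O(at)$ by (A.3). It is a sum of independent variables lying in $[0,Ct^2]$, so its variance is $O(t^3)$. This proves (iii).

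Because $N^{-1}=Ht$ and $at^{1/2}\le a^2+t$, all three remainders are $o_p(a^2+t)$. ∎

### A.2 Proof of Theorem 3.2

Let $\bar w=N^{-1}\sum_iw_i\ge1$ and $c_N^2=nH/(\Delta+Q)=1/(t\bar w)$. By (A.6), $E(c_NR)^2=O(t+H)\to0$, so it suffices to treat $c_NL$.

Call a sample regular if $|N^{-1}\sum_iW_i^2-\bar w|\le N^{-1/4}$. By (2.2), $S$ is regular with probability tending to one. Condition on any sequence of regular samples. Then $c_NL$ is a sum of independent centred variables, with total variance

$$\frac{N^{-1}\sum_iW_i^2}{\bar w}\,H\,E\zeta_1^2\longrightarrow\frac{\kappa^q\sigma^2(x)}{f(x)}.$$

The $i$th summand is at most $Ct^{1/2}|y_i-\theta|$ in absolute value. For each $c>0$, the Lindeberg sum at level $c$ is thus at most

$$C\,H\,EK_1^2\;\sup_zE\big[(y_1-\theta)^2\mathbf 1\{|y_1-\theta|>c/(Ct^{1/2})\}\mid x_1=z\big].$$

This tends to zero, since $H\,EK_1^2$, $g$ and $\theta$ are bounded. The Lindeberg–Feller theorem gives the stated limit along every such sequence. The conditional distribution functions therefore converge at each continuity point, uniformly over regular samples, and averaging over $S$ gives the result. If $NHa^2$ is bounded, then $c_N(\beta-b)\to0$ by (A.2). ∎

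### A.3 Proof of Theorem 3.3

Step 1 does not involve the plan. By (2.1), $EL=0$ and $E_PW_iW_j=1+c_{ij}$ for $i\ne j$, where $|c_{ij}|\le C/N$. Hence

$$EL^2=\frac1{N^2}\sum_iE(w_i\zeta_i^2)+\frac1{N^2}\sum_{i\ne j}E(c_{ij}\zeta_i\zeta_j).$$

The last term is at most $C(E|\zeta_1|)^2/N=O(1/N)$ in absolute value, and it vanishes if the $c_{ij}$ are nonrandom. Together with (A.2) and (A.3), this gives both expansions.

The same calculation with $1-K_i/\mu$ in place of $\zeta_i$ gives $E\delta_1^2=O(t)$, while $E\delta_0^2=O(1/N)$ by (2.2). Thus $\delta\to0$ in probability, and (3.1) completes the proof. ∎

### A.4 Proof of Theorem 3.4

Step 1 involves only the common law of the pairs. For $i\ne j$, conditions (b) and (a) give

$$|E\zeta_i\zeta_j|=|E\gamma_i\gamma_j|\le\rho(|i-j|)E\gamma_1^2.$$

By (A.3), the off-diagonal terms in (A.4) total at most $2\epsilon^{-2}N^{-1}E\gamma_1^2\sum_m\rho(m)=O(at)$, so the expansion is unchanged. Condition (a) also gives $E\delta_1^2=O(t)$. Thus $\delta\to0$ in probability, and (3.1) applies as before. ∎
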